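# Correlations That Matter: The Sample Complexity of Ranking Feedback under Bradley–Terry Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent bounds for RLHF with linear rewards credit a ranking of $K$ responses with a $K$-fold saving in queries. The analysis of GeoSRM (Anonymous, 2027) uses only one property of the feedback: each pair in the ranking has its Bradley–Terry–Luce marginal. We determine what rankings can deliver under this hypothesis. For every finite feature set and small $\epsilon$, we express the number of queries needed to find an $\epsilon$-optimal policy through a design game. The order of play separates adaptive from non-adaptive learners. For a fixed reward bound, our upper and lower bounds match up to constants at high confidence, and up to a logarithm of the instance size otherwise.

For random features in dimension $d$, on polynomial-size instances with at least a large constant times $d$ prompts, non-adaptive learners need $\widetilde\Theta(d/\epsilon^2)$ queries for every $K$. Adaptive learners need $\widetilde\Theta((d/K+\sqrt d)/\epsilon^2)$. We also give an example in which the query rule of GeoSRM has sub-optimality $\Omega(\sqrt{K/T})$ after $T\ge K$ rounds, so that longer lists hurt.

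## 1 Introduction

Reward models are often trained by asking a labeler to rank several responses and breaking the ranking into pairs (Ouyang et al., 2022; Zhu et al., 2023). Under the Plackett–Luce (PL) model, Lee et al. (2025) give a leading sub-optimality term of $\widetilde O(d/\sqrt{KT})$ for $T$ rankings of length $K$, and a lower bound of $\Omega(d/(K\sqrt T))$. Anonymous (2027) sketches the curvature matrix of their method. The guarantee for the resulting algorithm, GeoSRM-A, displays the same dependence on list length.

**Motivation.** Although GeoSRM is introduced under PL, its analysis (Appendix C of that paper) assumes only Bradley–Terry–Luce (BTL) marginals and allows any dependence within a ranking. This is an attractive hypothesis. The comparisons in a list come from one labeler, whose taste affects them all, and marginals are all that rank-breaking uses. The dependence is paid for by a coupling coefficient, which is bounded by $O(K^2)$ and treated as a constant. The effect of $K$ is therefore left open.

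*How much can long rankings help when only their pairwise marginals are trusted?*

**Contributions.** We answer this question for linear rewards, finite instances and small target error.

- **A characterization for every instance.** Rank-breaking assigns a query the sum of the matrices $zz^\top$ over its feature differences $z$. We construct a labeler that reduces the query's information to any chosen matrix dominating each $zz^\top$ separately. A matching algorithm shows that no labeler is much worse (Theorem 1).
- **A polynomial adaptivity gap.** With random features, non-adaptive learners gain only logarithmic factors from rankings. Adaptive learners gain $\min\{K,\sqrt d\}$ up to logarithms (Theorem 2). This gap is essentially the largest possible with polynomially many queries to choose from (Proposition 1).
- **Limits of the rate $d/\sqrt{KT}$.** When the feature differences point in all directions, $K$ must be replaced by the dimension spanned by a list. The worst case is $\Omega(d/\sqrt T)$ for every $K$ (Theorem 3). The query rule of GeoSRM-A can lose a factor $\sqrt K$ against pairwise queries (Proposition 2).

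These results do not contradict bounds proved under PL. They limit every analysis that uses only the marginals. Appendix A discusses earlier work and the sources of our techniques.

## 2 Preliminaries and Problem Setup

### 2.1 Active Preference Optimization

There are $N$ prompts $x$ and $n$ actions $a$, with known features $\phi(x,a)\in\mathbb R^d$ of norm at most one. The reward is $\phi(x,a)^\top\theta$ for an unknown $\theta$ with $\|\theta\|_2\le B$. Fix $2\le K\le n$. A *query* is a pair $q=(x,S)$ with $2\le|S|\le K$, and the labeler answers it with a ranking of $S$. Let $\mu(u)=1/(1+e^{-u})$.

**Assumption 1** (BTL marginals). *Conditionally on the past and on the query $(x,S)$, action $a$ precedes $b$ with probability $\mu((\phi(x,a)-\phi(x,b))^\top\theta)$ for all distinct $a,b\in S$.*

A policy $\hat a$ is *$\epsilon$-optimal* if
$$\mathrm{SubOpt}:=\max_{x,a}\,(\phi(x,a)-\phi(x,\hat a(x)))^\top\theta\le\epsilon .$$
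A learner is *$(\epsilon,\delta)$-correct* if it returns such a policy with probability at least $1-\delta$, for every $\theta$ and every labeler satisfying Assumption 1.

Let $T^{\rm ad}(\epsilon,\delta)$ be the infimum, over correct learners, of the worst-case expected number of queries. Define $T^{\rm na}(\epsilon,\delta)$ in the same way for *non-adaptive* learners, which draw their entire query sequence before seeing feedback. Lower bounds on these quantities also apply to fixed horizons.

Throughout, $c$ and $C$ denote positive universal constants, and $C_B$ depends only on $B$.

### 2.2 Covers and Design Values

For $q=(x,S)$, let $Z_q=\{\phi(x,a)-\phi(x,b):a,b\in S\}$. Let $Z=\bigcup_qZ_q$, so $|Z|\le Nn^2$. We assume that $Z$ spans $\mathbb R^d$, since otherwise we can restrict to its span. Define
$$\mathrm{osc}_q(\theta)=\max_{z\in Z_q}z^\top\theta,\qquad \mathrm{osc}(\theta)=\max_{z\in Z}z^\top\theta,\qquad r=\max_q\dim\operatorname{span}Z_q\le K-1 .$$

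A *cover* is a family $H=(H_q)$ of symmetric matrices with $H_q\succeq zz^\top$ for every $z\in Z_q$. Equivalently, it assigns each query a centered ellipsoid containing $Z_q$. For a distribution $\pi$ over queries, put $A=\sum_q\pi_qH_q$ and
$$G(\pi,H)=\sup_{\theta\ne0}\frac{\mathrm{osc}(\theta)^2}{\theta^\top A\theta}=\max_{z\in Z}z^\top A^{-1}z,$$
with value $\infty$ if $A$ is singular. The two orders of play give the *design values*
$$\rho^{\rm ad}=\sup_H\min_\pi G(\pi,H),\qquad \rho^{\rm na}=\min_\pi\sup_HG(\pi,H).$$

## 3 Lower Bounds and Algorithms

### 3.1 An Uninformative Labeler

Every cover corresponds to a labeler. Apart from a rare correction, the labeler draws one Gaussian taste vector and uses it to sort the responses into two tiers.

**Lemma 1.** *Fix a query $q$ and a cover $H$. For every $\theta$ with $w:=\mathrm{osc}_q(\theta)\le2/5$, there is a law $P_\theta$ on rankings with exact BTL marginals such that*
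$$\mathrm{KL}(P_0\|P_\theta)\le3\,\theta^\top H_q\theta .$$
*It is a mixture $P_\theta=(1-3w^3)Q_\theta+3w^3R_\theta$, where $Q_\theta$ is the image of $\mathcal N(\sqrt e\,H_q^{1/2}\theta,I)$ under a Markov kernel that does not depend on $\theta$.*

The constants do not depend on $K$ or $d$.

### 3.2 Tracking the Observed Variance

**Linear measurements.** Fix a base action $a_0$ in each query $q=(x,S)$. Let $\Phi_q$ have rows $(\phi(x,a)-\phi(x,a_0))^\top$ for $a\in S\setminus\{a_0\}$.

**Lemma 2.** *There is $\sigma>0$, depending only on $B$, with the following property. By repeating $q$ a random number of times, the learner can form a vector $Y$ with $\|Y\|_\infty\le1$ and $\mathbb E[Y\mid\text{past},q]=\Phi_q\theta/\sigma$. The number of repetitions is drawn in advance and has mean at most $C_B$.*

We call $Y$ a *measurement* of $q$.

**Estimators.** One design may be unable to protect all differences against all labelers. It can, however, protect any given weighted average of them.

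**Lemma 3.** *Let $D=8K\rho^{\rm ad}$. For every distribution $p$ on $Z$, there are a design $\pi$ and vectors $\alpha_{z,q}$ with $\|\alpha_{z,q}\|_1\le D$ such that*
$$\sum_q\pi_q\Phi_q^\top\alpha_{z,q}=z\quad(z\in Z),\qquad \sum_q\pi_q\max_{\|y\|_\infty\le1}\sum_zp_z(\alpha_{z,q}^\top y)^2\le8\rho^{\rm ad}. \tag{1}$$

The algorithm shifts $p$ toward the differences whose estimates have fluctuated most.

> **Algorithm 1** (Variance tracking). For $t=1,\dots,M$:
>
> 1. Set $p_z\propto\exp\big(\sum_{s<t}X_{s,z}^2/D^2\big)$ and take $(\pi,\alpha)$ from Lemma 3.
> 2. Draw $q\sim\pi$ and obtain a measurement $Y$ of $q$.
> 3. Set $X_{t,z}=\alpha_{z,q}^\top Y$ for every $z\in Z$.
>
> Return $\hat a(x)\in\arg\max_a\sum_tX_{t,\,\phi(x,a)-\phi(x,a_1)}$, where $a_1$ is a fixed action.

### 3.3 Theoretical Guarantee

Let $\epsilon_0=\min\{\frac18,\ \frac B3\min_{\|\theta\|_2=1}\mathrm{osc}(\theta)\}>0$.

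**Theorem 1** (Sample complexity on every instance). *Let $\epsilon\le\epsilon_0$, $\delta\le1/8$ and $L=\log(4|Z|/\delta)$. Then*
$$\frac{\rho^{\rm ad}}{54\epsilon^2}\log\frac1{4\delta}\ \le\ T^{\rm ad}(\epsilon,\delta)\ \le\ C_B\,\rho^{\rm ad}\Big(\frac1{\epsilon^2}+\frac K\epsilon\Big)L,$$
$$\frac{\rho^{\rm na}}{54\epsilon^2}\log\frac1{4\delta}\ \le\ T^{\rm na}(\epsilon,\delta)\ \le\ C_B\,\frac{\rho^{\rm na}}{\epsilon^2}L .$$

**Remark 1.** If also $\epsilon\le1/K$ and $\delta\le1/|Z|$, both pairs of bounds match up to a factor depending only on $B$. The lower bounds use labelers that are transitive and have no memory. The upper bounds use neither property. In this regime, those two properties are therefore worth at most a constant factor.

The next proposition compares the two design values.

**Proposition 1.** *On every instance:*

1. $\rho^{\rm na}=\min_\pi\sup_{\theta\ne0}\ \mathrm{osc}(\theta)^2\big/\sum_q\pi_q\,\mathrm{osc}_q(\theta)^2$.
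2. $\max\{1,d/r\}\le\rho^{\rm ad}\le\rho^{\rm na}\le d$.
3. $\rho^{\rm ad}\ge\sqrt{\rho^{\rm na}}\big/(200\,\ell_K)$, *where* $\ell_K=\log\big(eN\binom nK\big)$.

**Remark 2.** By part 1, a non-adaptive learner gains from a ranking, in each direction $\theta$, only what its best single pair provides. By part 2, both values equal $d$ when $K=2$. Parts 2 and 3 give
$$\rho^{\rm na}/\rho^{\rm ad}\le\min\{K-1,\ 200\,\ell_K\sqrt d\}.$$

## 4 Applications

### 4.1 Random Features

A small example explains why adaptivity helps. One prompt has features $0,e_1,\dots,e_d$. Each of $d$ other prompts has features $0$ and $h_j$, a row of a normalized Hadamard matrix. A measurement $Y$ of the whole first prompt gives estimates $h_j^\top Y$ for all the others.

The labeler can make any one of these estimates have variance of order $d$. By Parseval's identity, however, at most $\sqrt d$ of them can have variance above $\sqrt d$. A learner that observes which ones do can query those prompts directly. Random features behave in the same way.

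**Theorem 2** (Random features). *Let all features be independent and uniform on the unit sphere. Let $N\ge C_0d$ for a universal constant $C_0$, and put $\ell=\log(Nn)$. For each $2\le K\le n$, with probability at least $1-2e^{-d}-4/N$,*
$$\frac{cd}{\ell}\le\rho^{\rm na}\le d,\qquad c\Big(\frac dK+\frac{\sqrt d}{\ell^{3/2}}\Big)\le\rho^{\rm ad}\le C\ell\Big(\frac dK+\sqrt d\Big),$$
*and $\epsilon_0\ge\min\{1/8,\ B/(3\sqrt d)\}$.*

**Remark 3.** Fix $B$ and $\delta\le 1/8$. Suppose that $Nn$ is polynomial in $d$ and $\epsilon\le\min\{\epsilon_0,1/K\}$. Theorems 1 and 2 give
$$T^{\rm na}=\widetilde\Theta\Big(\frac d{\epsilon^2}\Big),\qquad T^{\rm ad}=\widetilde\Theta\Big(\frac{d/K+\sqrt d}{\epsilon^2}\Big).$$
Up to logarithms, the $K$-fold saving survives arbitrary dependence exactly until $K=\sqrt d$, and only for adaptive learners. When $K=n$, these instances attain the bound of Remark 2 up to logarithms.

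### 4.2 Differences in All Directions

Rates proportional to $d/\sqrt T$ arise when $Z$ is exponentially large. The factor $\log|Z|$ in Theorem 1 then matters, and we determine the rate at constant confidence by a separate argument.

**Theorem 3** (Rank replaces list length). *Suppose that $\mathrm{osc}(\theta)\ge\|\theta\|_2/2$ for all $\theta$. For $\epsilon\le c\min\{B,d^{-2}\}$,*
$$T^{\rm ad}(\epsilon,1/8)\ge\frac{c\,d^2}{r\,\epsilon^2}.$$
*For every $1\le r\le\min\{K-1,d\}$, there is such an instance with $T^{\rm na}(\epsilon,1/8)\le C_Bd^2/(r\epsilon^2)$.*

**Remark 4.** For large $T$, the lower bound is a sub-optimality of $\Omega(d/\sqrt{rT})$. Taking $r=1$ gives $\Omega(d/\sqrt T)$ for every $K$. Even with diverse responses, the bound stops decreasing once $K>d$.

### 4.3 The Query Rule of GeoSRM-A

Given an estimate $\hat\theta_t$ of norm at most $B$ and a matrix $\widehat{\mathcal H}_t\succ0$, GeoSRM-A scores a query by
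$$f_t(x,S)=\frac1{|S|}\sum_{\{a,b\}\subseteq S}\dot\mu(z_{ab}^\top\hat\theta_t)\,\|z_{ab}\|^2_{\widehat{\mathcal H}_t^{-1}},\qquad z_{ab}=\phi(x,a)-\phi(x,b).$$
For each prompt, it starts from the best pair and greedily adds actions while the score does not decrease, up to size $K$. It then queries the prompt with the highest score.

**Proposition 2** (Longer lists can hurt). *For every even $K\ge6$, there is an instance with $B=1$, two prompts and collinear features on which this rule always selects $|S_t|=K$. For every $T\ge K$ and every way of forming $\hat\theta_t$, $\widehat{\mathcal H}_t$ and the final policy, some $\theta$ and some labeler satisfying Assumption 1 give*
$$\Pr\Big[\mathrm{SubOpt}\ge\sqrt{K/(6T)}\Big]\ge\frac14 .$$

**Remark 5.** Pairwise queries achieve $O(1/\sqrt T)$ on this instance. In ambient dimension two with sketch size two, the sketching error is zero, and Theorem 1 of Anonymous (2027) displays the rate $\widetilde O(1/\sqrt{KT})$. Under the hypothesis used in its proof, its suppressed factor must therefore grow at least linearly in $K$, up to logarithms.

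## 5 Conclusion

When only BTL marginals are trusted, the information in a ranking is described by an ellipsoid that the labeler chooses. Long lists can still help, but the learner may need to track the observed variance of its estimates, which curvature does not reveal.

Three limitations remain. Our upper constants depend on $B$. The bounds of Theorem 1 differ by $\log|Z|$ at constant confidence. Algorithm 1 solves a convex program over all queries, and we do not give a version with sketch-sized memory.

## A More Related Works

**Learning from Rankings.** Hajek et al. (2014) and Khetan & Oh (2016) quantify the efficiency of rank-breaking under PL. The closest lower bound to ours is that of Lee et al. (2025). It assumes PL, averages the sub-optimality over sampled prompts, and decreases with $K$. Zhao & Jun (2026) study active learning from pairwise queries. Aiyer & Shao (2026) study heterogeneous users who each follow their own BTL model, whereas our marginals follow a single one. We know of no earlier characterization under Assumption 1.

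**Unknown Dependence.** Fitting marginal models to correlated clusters is classical (Liang & Zeger, 1986). In combinatorial semi-bandits, correlation is known to remove the benefit of observing many arms (Kveton et al., 2015), and some algorithms exploit the covariance (Degenne & Perchet, 2016; Perrault et al., 2020). The duplicated responses in Proposition 2 use the same effect. Lemma 1 handles arbitrary features, where transitivity and the logistic link constrain the available correlations.

**Techniques.** The lower bound follows the change-of-measure argument for linear bandits (Kaufmann et al., 2016; Fiez et al., 2019). Containing ellipsoids are familiar from factorization norms (Matoušek et al., 2020). Lemma 1 uses Gaussian rounding in the spirit of Goemans & Williamson (1995), and the link between orderings and cut matrices used by Charikar et al. (2007). Lemma 2 is a Poisson estimator (Beskos et al., 2006).

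Algorithm 1 is an approachability strategy (Blackwell, 1956), analyzed with an inequality from Cesa-Bianchi et al. (2007). The non-adaptive upper bound combines modulus-of-continuity duality (Donoho, 1994) with robust estimation under a random design (Camilleri et al., 2021).

## B Omitted Proofs for Section 3

The published results used below are stated in Appendix D.

### B.1 Proof of Lemma 1

For a law on rankings of $S$, form the antisymmetric matrix with entries $\Pr[a\succ b]-\Pr[b\succ a]$. These matrices form a polytope, which is centrally symmetric because rankings can be reversed. Let $\|\cdot\|_*$ be its gauge. Any matrix of gauge at most one comes from a law on rankings.

**Two constructions.** Let $h\in[-1,1]^S$. Place each $a$ independently in an upper tier with probability $(1+h_a)/2$, and otherwise in a lower tier. Shuffle each tier uniformly. The resulting matrix is $(h_a-h_b)/2$. By scaling, for every $h\in\mathbb R^S$,
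$$\|(h_a-h_b)/2\|_*\le\|h\|_\infty. \tag{2}$$

Now let $f,g\in[0,1]^S$. Place each $a$ independently in group 1 with probability $f_a/2$, in group 2 with probability $g_a/2$, and otherwise in group 3. Order the groups as $(1,2,3)$ or $(3,1,2)$ with equal probability, and shuffle each group. Only pairs split between groups 1 and 2 contribute, so
$$\|f_ag_b-g_af_b\|_*\le4. \tag{3}$$

**The Gaussian part.** Since $H$ is a cover, we can write $\phi(x,a)-\phi(x,a_0)=H_q^{1/2}u_a$ with $\|u_a\|_2\le1$. The relative rewards $v_a=u_a^\top H_q^{1/2}\theta$ satisfy $|v_a|\le w$.

Draw $\xi\sim\mathcal N(\sqrt eH_q^{1/2}\theta,I)$ and apply the two-tier construction with
$$h_a=e^{(\|u_a\|_2^2-1)/2}\sin(u_a^\top\xi)\in[-1,1].$$
This defines $Q_\theta$. Its matrix is $U_{ab}=(m_a-m_b)/2$, where $m_a=\mathbb Eh_a=e^{-1/2}\sin(\sqrt e\,v_a)$.

Let $V_{ab}=(v_a-v_b)/2$. By (2),
$$\|U\|_*\le w,\qquad \|V-U\|_*\le ew^3/6\le w^3/2 .$$
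If $w=0$, then $Q_\theta$ already has BTL marginals, and we take $P_\theta=Q_\theta$. Suppose that $w>0$.

**The correction.** The required matrix is $W_{ab}=\tanh V_{ab}$. Write $\tanh u=\sum_{k\text{ odd}}t_ku^k$, so that $\sum_k|t_k|u^k=\tan u$. Put $f_a=(v_a-\min_bv_b)/w\in[0,1]$.

For odd $k$, pair the terms of index $i$ and $k-i$ in the binomial expansion of $(f_a-f_b)^k$. By (3), this gives $\|(f_a-f_b)^k\|_*\le4\cdot2^{k-1}$. Therefore
$$\|W-V\|_*\le\sum_{k\ge3}|t_k|(w/2)^k\,2^{k+1}=2(\tan w-w)\le w^3 .$$

It follows that $U+(W-U)/(3w^3)$ has gauge at most $w+1/2<1$. Let $R_\theta$ be a law with this matrix. The mixture $P_\theta=(1-3w^3)Q_\theta+3w^3R_\theta$ then has matrix exactly $W$.

**The divergence.** We have $P_0=Q_0$ and $w^2\le\theta^\top H_q\theta$. By data processing and $w\le2/5$,
$$\mathrm{KL}(P_0\|P_\theta)\le\mathrm{KL}(Q_0\|Q_\theta)-\log(1-3w^3)\le\tfrac e2\,\theta^\top H_q\theta+\tfrac32w^2\le3\,\theta^\top H_q\theta .\qquad\square$$

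### B.2 Proof of Lemma 2

Choose an odd, smooth, 2-periodic function $F$ that equals $2\operatorname{artanh}u$ for $|u|\le\tanh B$. Its Fourier series $F(u)=\sum_{j\ge1}c_j\sin(\pi ju)$ satisfies $\sum_jj^2|c_j|<\infty$. Put $\sigma=e\sum_j|c_j|$.

Draw $j$ with probability proportional to $|c_j|$, and set
$$\omega=\pi j,\qquad\lambda=\frac{\omega}{\sin(1/\omega)}\le2\omega^2,\qquad b=\lambda(1-\cos(1/\omega))\le1 .$$
Repeat the query $J\sim\mathrm{Poisson}(\lambda)$ times. Averaging over $j$ gives $\mathbb EJ\le C_B$.

Fix $a\ne a_0$, and let $v$ be the corresponding entry of $\Phi_q\theta$, so $|v|\le2B$. Let $s_i\in\{\pm1\}$ indicate whether $a$ precedes $a_0$ in repetition $i$. By Assumption 1, each $s_i$ has conditional mean $u=\tanh(v/2)$. The signs for this fixed pair are therefore independent, and
$$\mathbb E\Big[\exp\Big(\frac{\mathrm i}{\omega}\sum_{i\le J}s_i\Big)\,\Big|\,j\Big]=\exp\big(\lambda(\cos(1/\omega)-1+\mathrm iu\sin(1/\omega))\big)=e^{-b}e^{\mathrm i\omega u}.$$
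Set $Y_a=\operatorname{sign}(c_j)\,e^{b-1}\sin\big(\omega^{-1}\sum_{i\le J}s_i\big)$. Then $|Y_a|\le1$ and $\mathbb EY_a=F(u)/\sigma=v/\sigma$. The same repetitions serve every $a$. $\square$

### B.3 Proof of Lemma 3

Write $\rho=\rho^{\rm ad}$. Consider the compact convex set of pairs $(\pi,\beta)$ satisfying
$$\sum_q\Phi_q^\top\beta_{z,q}=z,\qquad\|\beta_{z,q}\|_1\le D\pi_q .$$
An opponent chooses matrices $\Gamma_q\succeq0$ with diagonal entries at most one. The payoff is
$$\sum_zp_z\sum_q\frac{\beta_{z,q}^\top\Gamma_q\beta_{z,q}}{\pi_q},$$
with $0/0=0$. It is continuous, convex in $(\pi,\beta)$, and linear in $\Gamma$.

We show that every $\Gamma$ has a response with payoff at most $8\rho$. The minimax theorem then provides one $(\pi,\beta)$ that works against all $\Gamma$. Setting $\alpha_{z,q}=\beta_{z,q}/\pi_q$ and taking $\Gamma_q=y_qy_q^\top$ yields (1).

Fix $\Gamma$, and put
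$$\bar\Gamma_q=(\Gamma_q+I)/2,\qquad H_q=4\Phi_q^\top\bar\Gamma_q^{-1}\Phi_q .$$
Each $z\in Z_q$ equals $\Phi_q^\top v$ for some $v$ with $\|v\|_1\le2$. Since $v^\top\bar\Gamma_qv\le4$, Cauchy–Schwarz gives $(z^\top\theta)^2\le\theta^\top H_q\theta$. Thus $H$ is a cover.

Choose $\pi$ with $G(\pi,H)\le\rho$, and put $A=\sum_q\pi_qH_q$. Define
$$\alpha_{z,q}=4\bar\Gamma_q^{-1}\Phi_qA^{-1}z,\qquad\beta_{z,q}=\pi_q\alpha_{z,q}.$$
Then $\sum_q\Phi_q^\top\beta_{z,q}=z$. The rows of $\Phi_q$ lie in $Z$, so $\|\Phi_qA^{-1}z\|_\infty\le\rho$ by Cauchy–Schwarz. Together with $\|\bar\Gamma_q^{-1}\|\le2$, this gives $\|\alpha_{z,q}\|_1\le8K\rho=D$.

Finally, $\Gamma_q\preceq2\bar\Gamma_q$ implies
$$\sum_q\pi_q\alpha_{z,q}^\top\Gamma_q\alpha_{z,q}\le8z^\top A^{-1}z\le8\rho .\qquad\square$$

### B.4 Proof of Proposition 1

**Part 1.** Every cover satisfies $\theta^\top H_q\theta\ge\mathrm{osc}_q(\theta)^2$. Conversely, fix a unit vector $\theta$ and $\gamma>0$, and let $P$ be the projection onto $\theta^\perp$. Since $z=(z^\top\theta)\theta+Pz$ and $\|z\|_2\le2$, the matrices
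$$H_q=(1+\gamma)\,\mathrm{osc}_q(\theta)^2\,\theta\theta^\top+4(1+1/\gamma)P \tag{4}$$
form a cover. They satisfy $\theta^\top H_q\theta=(1+\gamma)\mathrm{osc}_q(\theta)^2$. Exchange the suprema over $H$ and $\theta$, and let $\gamma\to0$.

**Part 2.** The cover (4) has $G(\pi,H)\ge1/(1+\gamma)$ for every $\pi$, so $\rho^{\rm ad}\ge1$. Weak duality gives $\rho^{\rm ad}\le\rho^{\rm na}$. Fact 1 applied to $Z$ gives a design on pairs with $G\le d$ for every cover, so $\rho^{\rm na}\le d$.

Next, apply Fact 1 to each $Z_q$ to obtain a distribution $\nu_q$. The matrices $H_q=r\,\mathbb E_{\nu_q}zz^\top$ form a cover. For any $\pi$, we have $A=r\,\mathbb E_\nu zz^\top$ with $\nu=\sum_q\pi_q\nu_q$. Either $A$ is singular, or $G(\pi,H)\ge\mathbb E_\nu z^\top A^{-1}z=d/r$.

**Part 3.** By part 1 and the minimax theorem, there is a distribution $\nu$ on the compact set $\{\mathrm{osc}(\theta)=1\}$ with $\mathbb E_\nu\mathrm{osc}_q(\theta)^2\le1/\rho^{\rm na}$ for all $q$.

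Draw $m=\lceil\ell_K\sqrt{\rho^{\rm na}}\rceil$ independent points $\theta_j$ from $\nu$, and let $s=\max_q\sum_j\mathrm{osc}_q(\theta_j)$. The maximum is attained at a list of size $K$. Using $e^u\le1+2u$ on $[0,1]$,
$$\mathbb Ee^s\le N\binom nK\Big(1+\frac2{\sqrt{\rho^{\rm na}}}\Big)^m\le e^{5\ell_K}.$$
Fix an outcome with $s\le5\ell_K$. Choose $z_j\in Z$ with $z_j^\top\theta_j=1$, and apply Lemma 3 to the empirical distribution of $z_1,\dots,z_m$.

Put $b_q=\max_j\|\alpha_{z_j,q}\|_1$. Taking $y$ in (1) to be the sign vector of a maximizer shows that $\sum_q\pi_qb_q^2\le8m\rho^{\rm ad}$. Therefore
$$m=\sum_q\pi_q\sum_j\alpha_{z_j,q}^\top\Phi_q\theta_j\le s\sum_q\pi_qb_q\le s\sqrt{8m\rho^{\rm ad}} .$$
This gives $\rho^{\rm ad}\ge m/(8s^2)\ge\sqrt{\rho^{\rm na}}/(200\ell_K)$. $\square$

### B.5 Proof of Theorem 1

**Lower bounds.** Fix a cover $H$ and a correct learner whose expected cost is at most $T<\infty$. Answer queries independently with the laws of Lemma 1. Let $\pi_q$ be proportional to the expected number of times $q$ is asked when the parameter is zero.

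Choose $\theta$ attaining $G(\pi,H)$, scaled so that $\mathrm{osc}(\theta)=3\epsilon$. Since $\epsilon\le\epsilon_0$, both $\theta$ and $-\theta$ have norm at most $B$ and satisfy the condition of Lemma 1.

At some prompt, the gaps of any action under $\theta$ and $-\theta$ sum to $3\epsilon$. No policy is therefore $\epsilon$-optimal for both. For one of the two signs, the failure event has probability at least $1/2$ under parameter zero, and at most $\delta$ under the parameter with that sign. Fact 2 and Lemma 1 give
$$\frac12\log\frac1{4\delta}\le3T\sum_q\pi_q\theta^\top H_q\theta=\frac{27\epsilon^2T}{G(\pi,H)}.$$

For an adaptive learner, bound $G(\pi,H)$ below by its minimum over $\pi$, and take the supremum over $H$. For a non-adaptive learner, $\pi$ does not depend on $H$, so we may take the supremum over $H$ first.

**Adaptive upper bound.** Write $\rho=\rho^{\rm ad}$ and $\gamma=\epsilon/(2\sigma)$. It suffices to estimate every $m_z=z^\top\theta/\sigma$ within $\gamma$. By Lemmas 2 and 3, conditionally on the past,
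$$|X_{t,z}|\le D,\qquad\mathbb EX_{t,z}=m_z,\qquad\mathbb E\sum_zp_zX_{t,z}^2\le8\rho .$$

Let $W_t=\sum_z\exp(\sum_{s\le t}X_{s,z}^2/D^2)$. The choice of $p$ and the bound $e^u\le1+2u$ on $[0,1]$ give
$$\mathbb E[W_t\mid\text{past}]\le(1+16\rho/D^2)W_{t-1}.$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$\max_z\sum_{t\le M}X_{t,z}^2\le16\rho M+D^2L. \tag{5}$$

Put $\lambda=\min\{\gamma,1/K\}/(32\rho)$, so that $\lambda D\le1/4$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, both processes
$$\exp\Big(\pm\lambda\sum_{s\le t}(X_{s,z}-m_z)-\lambda^2\sum_{s\le t}X_{s,z}^2\Big)$$
are supermartingales. With probability at least $1-\delta/2$, all $2|Z|$ of them are at most $e^L$ at time $M$. Together with (5), this yields
$$\Big|\frac1M\sum_{t\le M}X_{t,z}-m_z\Big|\le16\rho\lambda+\frac{2L}{\lambda M}\qquad(z\in Z).$$
The right side is at most $\gamma$ for $M=\lceil4L/(\lambda\gamma)\rceil$. Each measurement costs at most $C_B$ queries in expectation.

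**Non-adaptive upper bound.** Take $\pi$ optimal in part 1 of Proposition 1. Since $\mathrm{osc}_q(\theta)\le2\|\Phi_q\theta\|_\infty$, every $z\in Z$ satisfies
$$(z^\top\theta)^2\le4\rho^{\rm na}\sum_q\pi_q\|\Phi_q\theta\|_\infty^2\qquad\text{for all }\theta .$$
By the Hahn–Banach theorem, there are vectors $\alpha_{z,q}$ with
$$\sum_q\pi_q\Phi_q^\top\alpha_{z,q}=z,\qquad\sum_q\pi_q\|\alpha_{z,q}\|_1^2\le4\rho^{\rm na}.$$

Draw queries independently from $\pi$ and measure each one. The estimate $\alpha_{z,q}^\top Y$ has conditional mean $m_z$ and conditional second moment at most $4\rho^{\rm na}$. By Chebyshev's inequality, the average of a block of $\lceil16\rho^{\rm na}/\gamma^2\rceil$ estimates errs by more than $\gamma$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, the median of $\lceil8L\rceil$ blocks errs by more than $\gamma$ with probability at most $e^{-L}$. A union bound over $Z$ completes the proof. $\square$

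## C Omitted Proofs for Section 4

### C.1 Proof of Theorem 2

Let $k=\min\{\lfloor K/2\rfloor,d\}$ and $m=\lceil\sqrt d\rceil$. Let $q_x$ be the query containing the first $2k$ actions of prompt $x$. Let $\Psi_x\in\mathbb R^{k\times d}$ have rows $(\phi(x,a_{2j})-\phi(x,a_{2j-1}))^\top$, and put
$$\Sigma=\frac d{2kN}\sum_x\Psi_x^\top\Psi_x .$$

**A good event.** With the stated probability, the following hold:

- **(a)** $\|\Sigma-I\|\le C\sqrt{d/(Nk)}\le1/2$.
- **(b)** $(\phi^\top\phi')^2\le12\ell/d$ for all distinct features $\phi,\phi'$.
- **(c)** If $\ell\le d$, then $\|\Psi_x\|\le C$ for all $x$.
- **(d)** If $\ell\le d$, then $\big\|\sum_{\phi\in J}\Psi_x\phi\phi^\top\Psi_x^\top\big\|\le C(k+m\ell)/d$ for every $x$ and every set $J$ of at most $m$ features of other prompts.

The rows of $\sqrt{d/2}\,\Psi_x$ are independent, isotropic and sub-Gaussian. Fact 3 with $t^2=d$ gives (a), with failure probability $2e^{-d}$. With $t^2=2\ell$ and a union bound, it gives (c), with failure probability at most $2/N$.

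For a unit vector $v$, the even moments of $v^\top\phi$ are at most those of $\mathcal N(0,1/d)$. Hence $\mathbb E\exp(d(v^\top\phi)^2/4)\le\sqrt2$, and for fixed $v$ and $J$,
$$\Pr\Big[\sum_{\phi\in J}(v^\top\phi)^2>4t/d\Big]\le2^{|J|/2}e^{-t}. \tag{6}$$
Taking $|J|=1$ and $t=3\ell$ gives (b), with failure probability at most $1/N$.

For (d), condition on $\Psi_x$. Apply (6) with $t=2k+4m\ell$ to a $1/2$-net, of size at most $5^k$, of the unit sphere of its row space. A union bound over $x$, the net and at most $(Nn)^m$ sets $J$ has failure probability at most $1/N$. Passing from the net to the sphere costs a factor of four, and (c) then gives (d).

By (a), $\mathrm{osc}(\theta)^2\ge\frac2d\theta^\top\Sigma\theta\ge\|\theta\|_2^2/d$. This proves the bound on $\epsilon_0$.

**Lower bounds.** If $d<48\ell$, then $\rho^{\rm na}\ge1\ge cd/\ell$. Otherwise, given $\pi$, choose a prompt $x$ of total mass at most $1/N$, and let $\theta=\phi(x,a_1)$. By (b),
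$$\mathrm{osc}(\theta)\ge\frac12,\qquad\sum_q\pi_q\mathrm{osc}_q(\theta)^2\le\frac{48\ell}d+\frac4N .$$
Part 1 of Proposition 1 gives $\rho^{\rm na}\ge cd/\ell$. This argument works for every list size, including $n$.

The value $\rho^{\rm ad}$ cannot increase when longer lists are allowed. Part 3 at list size $n$ therefore gives $\rho^{\rm ad}\ge c\sqrt d/\ell^{3/2}$. Part 2 gives $\rho^{\rm ad}\ge d/K$ and $\rho^{\rm na}\le d$.

**Upper bound on $\rho^{\rm ad}$.** We may assume $\ell\le d$, since $\rho^{\rm ad}\le d$. Fix a cover $H$, and write $H_x=H_{q_x}$. Then $\Psi_x=U_xH_x^{1/2}$, where the rows of $U_x$ have norm at most one. Define
$$A_0=\frac1N\sum_xH_x,\qquad V(\phi)=\frac{d^2}{4k^2N}\sum_x\|U_x^\top\Psi_x\phi\|_2^2 .$$
Since $H_x\succeq\Psi_x^\top\Psi_x/k$, we have $A_0\succeq\frac2d\Sigma\succeq I/d$.

Cauchy–Schwarz gives $(\phi^\top\Sigma\theta)^2\le V(\phi)\,\theta^\top A_0\theta$. By (a) and $N\ge d$, we also have $(\phi^\top(I-\Sigma)\theta)^2\le C(d/k)\,\theta^\top A_0\theta$. Hence every feature satisfies
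$$(\phi^\top\theta)^2\le C\big(V(\phi)+d/k\big)\,\theta^\top A_0\theta. \tag{7}$$

Let $J$ consist of the $m$ features with the largest values of $V$, and let $J_x$ be those belonging to prompt $x$. Using $\|U_x\|_F^2\le k$, (c) and (d),
$$\sum_{\phi\in J}V(\phi)\le\frac{Cd^2}{kN}\sum_x\Big(\frac{k+m\ell}d+|J_x|\Big)\le C\Big(d+\frac{dm\ell}k\Big).$$
Every feature outside $J$ therefore has $V(\phi)\le C(d/m+d\ell/k)$.

In each prompt, choose a reference action whose feature is outside $J$ if possible. Define a design as follows:

- Put mass $1/(2N)$ on each query $q_x$.
- For each non-reference action with feature in $J$, put mass $1/(2m)$ on the pair formed with its reference.
- Place any remaining mass arbitrarily.

The resulting matrix $A$ dominates $A_0/2$. It also dominates $zz^\top/(2m)$ for each of the added pairs.

Consider the difference $z$ between a non-reference action and its reference. Either this pair was added, or both features lie outside $J$ and (7) applies. In both cases,
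$$(z^\top\theta)^2\le C\Big(m+\frac dm+\frac{d\ell}k\Big)\theta^\top A\theta .$$
The triangle inequality extends this bound to all of $Z$. Substituting $m$ and $k$ gives $G(\pi,H)\le C\ell(d/K+\sqrt d)$. $\square$

### C.2 Proof of Theorem 3

**Lower bound.** Suppose that a correct learner has expected cost at most $T\le cd^2/(r\epsilon^2)$. Let $H_q$ be four times the projection onto $\operatorname{span}Z_q$. This is a cover with $\operatorname{Tr}H_q\le4r$.

Put $s=1000\epsilon$ and draw $\theta\sim\mathcal N(0,s^2I/d)$. Answer queries with the laws $Q_\theta$ of Lemma 1, and stop the learner after at most $100T$ queries.

We first show that it still succeeds with probability at least $0.84$. We have $\|\theta\|_2\le10s$ with probability at least $0.99$. For small $c$, this implies $\|\theta\|_2\le B$ and $\mathrm{osc}(\theta)\le20s\le2/5$. Under $P_\theta$, the learner then fails with probability at most $1/8$ and exceeds the budget with probability at most $0.01$. The truncated runs under $P_\theta$ and $Q_\theta$ can be coupled to agree except with probability $300T(20s)^3$. This is at most $0.01$ because $\epsilon\le c/d^2$.

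Condition on the transcript and on the Gaussian vectors that generated the rankings. The posterior of $\theta$ is Gaussian, with some mean $\bar\theta$ and precision $\Lambda=dI/s^2+e\sum_tH_{q_t}$. Since $\operatorname{Tr}\Lambda^{-1}\ge d^2/\operatorname{Tr}\Lambda$,
$$\mathbb E\|\bar\theta\|_2^2=s^2-\mathbb E\operatorname{Tr}\Lambda^{-1}\le\frac{400e\,rTs^4}{d^2}\le\frac{\epsilon^2}{40}$$
for small $c$. Thus $\|\bar\theta\|_2\le\epsilon/2$ with probability at least $0.9$.

The reflection $2\bar\theta-\theta$ has the same posterior law as $\theta$. The policy is therefore $\epsilon$-optimal for both with probability at least $0.68$. On that event, adding the two optimality conditions gives $\mathrm{osc}(\theta)\le2\epsilon+4\|\bar\theta\|_2$.

It follows that $\|\theta\|_2\le2\,\mathrm{osc}(\theta)\le8\epsilon$ with probability at least $0.58$. But the Chernoff bound $\Pr[\chi_d^2\le ud]\le\sqrt{eu}$, valid for $u\le1/e$, makes this probability smaller than $0.02$. This is a contradiction.

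**Matching instances.** For each $v$ in a $1/2$-net of the unit sphere, include a prompt with features $0$ and $v$. These prompts ensure $\mathrm{osc}(\theta)\ge\|\theta\|_2/2$. Split the coordinate vectors into $\lceil d/r\rceil$ blocks of size $r$, with the last possibly smaller. For each block, include a prompt whose features are that block and $0$. Repeat features as needed to obtain $n$ actions.

Measure each block $M=\lceil32d\sigma^2/\epsilon^2\rceil$ times, using feature $0$ as the base. This gives an unbiased estimate with $\mathbb E\|\hat\theta-\theta\|_2^2\le d\sigma^2/M$. With probability at least $7/8$, its error is at most $\epsilon/2$, and its greedy policy is $\epsilon$-optimal. The expected cost is at most $C_Bd^2/(r\epsilon^2)$. $\square$

### C.3 Proof of Proposition 2

Let $n=K$ and $\eta=\sqrt{6/K}$. At prompt $x_1$, half of the actions have feature $\eta e_1$ and half have feature $0$. At prompt $x_2$, one action has feature $e_1$ and the rest have feature $0$.

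Write $h=\|e_1\|^2_{\widehat{\mathcal H}_t^{-1}}>0$. Every list at $x_2$ scores less than $h/4$. A list at $x_1$ with $i\ge1$ actions of one type and $j\ge1$ of the other scores
$$\dot\mu(\eta e_1^\top\hat\theta_t)\,\eta^2h\,\frac{ij}{i+j}.$$
This is increasing in both $i$ and $j$, so the greedy rule reaches the full list. Its score is at least $\frac32\dot\mu(1)h>h/4$. The rule therefore queries all of $x_1$ in every round.

Let the labeler order the two groups by a single BTL coin and shuffle each group uniformly. This satisfies Assumption 1. Take $\theta=\pm se_1$ with $s=\sqrt{K/(6T)}\le1$. The divergence between the two transcripts is
$$T\,\eta s\tanh(\eta s/2)\le T\eta^2s^2/2=1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two signs, the policy chooses wrongly at $x_2$ with probability at least $1/4$, and a wrong choice costs $s$. $\square$

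## D Omitted Technical Lemmas

**Fact 1** (Kiefer & Wolfowitz, 1960). *If a finite set of vectors spans a space of dimension $k$, it carries a distribution $\nu$ such that $zz^\top\preceq k\,\mathbb E_{u\sim\nu}uu^\top$ for every $z$ in the set.*

**Fact 2** (Kaufmann et al., 2016, Lemma 1). *Suppose that two environments answer query $q$ independently from mutually absolutely continuous laws $P_q$ and $P'_q$. Consider a learner that stops almost surely, and let $N_q$ count its uses of $q$. Every event $E$ determined at stopping satisfies*
$$\mathrm{kl}\big(\Pr[E],\Pr{}'[E]\big)\le\sum_q\mathbb E[N_q]\,\mathrm{KL}(P_q\|P'_q),$$
*where $\mathrm{kl}$ is the binary divergence and the expectation is taken in the first environment.*

The laws of Lemma 1 have full support, because all actions fall in one tier with positive probability.

**Fact 3** (Vershynin, 2018, Theorem 4.6.1). *Let $v_1,\dots,v_M\in\mathbb R^d$ be independent, mean-zero and isotropic, with sub-Gaussian norms bounded by a universal constant. Put $u=(\sqrt d+t)/\sqrt M$. With probability at least $1-2e^{-t^2}$,*
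$$\Big\|\frac1M\sum_iv_iv_i^\top-I\Big\|\le C\max\{u,u^2\}.$$
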